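\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{thm*}{Main result (informal)}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\As}{A_\star}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Dh}{\widehat{\Delta}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\yt}{\tilde{y}}

\title{Time varying regression with unstable hidden dynamics\\ and adaptive covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
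\maketitle

\begin{abstract}
We study linear regression with coefficients that follow an unknown linear dynamical system. The finite sample guarantee of Jadbabaie, Mania, Shah, and Sra for this model requires stable dynamics and i.i.d.\ covariates. We show that maximum likelihood requires neither. Our result covers every regular transition matrix, whatever its spectral radius, and adaptively chosen covariates that satisfy a small-ball condition. Up to system-dependent constants and logarithmic factors, the error in every direction matches a lower bound that holds even when the states are observed. From $T$ samples the error is of order $T^{-1/2}$ along stable modes, at most $T^{-1}$ along modes on the unit circle, and exponentially small along explosive modes.
\end{abstract}

\section{Introduction}

Regression coefficients often drift. They may follow a trend, repeat with the seasons, or grow geometrically. Meanwhile, covariates such as prices are often set in response to earlier outcomes. A classical model that can express all of this is
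\begin{align}
\label{eq:model}
\beta_{t+1} &= \As\beta_t + w_t,\\
y_t &= x_t^\top\beta_t+\epsilon_t, \nonumber
\end{align}
with hidden states $\beta_t\in\RR^d$ and noise terms $w_t$, $\epsilon_t$. The task is to estimate $\As$ from one trajectory $\{(x_t,y_t)\}_{t=0}^{T-1}$.

Jadbabaie, Mania, Shah, and Sra \cite{jmss} solved this task with two least squares regressions, a procedure they call the covariance method (CM). Suppose that the $x_t$ are i.i.d.\ standard Gaussian, that $\epsilon_t$ has variance $\sigma^2$, that $\|\As^j\|\le\tau\gamma^j$ for all $j$ and some $\gamma<1$, and that the states are stationary with covariance $\Sigma_\infty$. They prove that after a burn-in, with probability $1-\delta$, the Frobenius error of CM is at most a constant times
\begin{equation}
\label{eq:cm}
\frac{1+\|\As\|}{\lambda_{\min}(\Sigma_\infty)}\sqrt{\frac{d^2}{T\delta}\left[\sigma^4+\frac{\tau^3}{1-\gamma^2}\|\Sigma_\infty\|^2\left(d^2+\log^2\frac{2T}{\delta}\right)\right]}.
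\end{equation}
This bound excludes trends, undamped seasonality, and growth. Yet when the states are observed, these are the easiest dynamics to identify. For this reason \cite{jmss} asks whether the maximum likelihood estimator (MLE) for \eqref{eq:model} improves as $\As$ becomes less stable, and notes that even its consistency at spectral radius one is unresolved.

We answer both questions affirmatively for \eqref{eq:model}, and our answer extends beyond the unit circle. A matrix is called \emph{regular} if each of its eigenvalues of modulus larger than one has a one-dimensional eigenspace. Every matrix of spectral radius at most one is regular, and so is Lebesgue-almost every matrix. Without regularity the MLE can be inconsistent even when the states are observed \cite{nielsen,pm,sr}.

\begin{thm*}
Fix a regular $\As$ and a confidence level, and let $G_T=\sum_{t<T}\EE\beta_t\beta_t^\top$. Suppose that the noise is nondegenerate and Gaussian, and that each $x_t$ has bounded second moments and some randomness given the past data. Then, for large $T$, the MLE satisfies
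\[
\big\|(\Ah-\As)G_T^{1/2}\big\|_F\le \operatorname{polylog}(T).
\]
\end{thm*}

The matrix $G_T$ determines the Fisher information of the \emph{fully observed} system. Thus one noisy inner product per step yields the same rates in $T$ as the whole state, up to logarithms. We also prove a version with explicit dependence on the system. In the setting of \eqref{eq:cm} it replaces the factors $1/\delta$ and $\tau^3/(1-\gamma^2)$ by one logarithm. Our guarantees are statistical: unlike CM, the MLE requires solving a nonconvex problem.

Section~\ref{sec:mle} states the results. Section~\ref{sec:meta} proves the lemma about likelihood ratios on which they rest. Section~\ref{sec:known} compares them with what is possible from known states, and Section~\ref{sec:related} reviews earlier work. The remaining proofs are in the appendices.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_M^2=u^\top Mu$. The data before time $t$ generate $\Fcal_t=\sigma(x_j,y_j:j<t)$. The letter $c$ stands for constants that depend only on the small-ball parameter $\kappa$ defined below. The letter $C$ stands for constants that may also depend on $d$, $\sigma$, and the true parameters $\theta_\star$, and on nothing else. Both are at least one, and their values vary between occurrences.

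\subsection{What makes unstable dynamics challenging?}

\paragraph{Moments of the labels.} CM estimates $\Sigma_\infty$ and $\As\Sigma_\infty$, which do not exist without stability. Moreover, the fluctuations of $y_t^2$ and $y_ty_{t+1}$ scale with the largest component of the state, so one growing mode masks all the others.

\paragraph{Adaptive covariates.} If $x_t$ depends on past labels, then it is correlated with $\beta_t$ and the regression identities behind CM fail. We work instead with the mean and covariance of $\beta_t$ \emph{given the past}.

\paragraph{Sensitivity of the likelihood.} Analyses of the MLE usually take a union bound over a net of parameters. When the states grow exponentially, the net needs exponentially fine resolution. Its log-cardinality is then of order $T$, which yields nothing about the non-explosive modes. We show that the effect of the explosive modes can be absorbed into a deterministic drift from a fixed space of dimension $d^2$. This brings the log-cardinality down to $O(\log T)$.

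\section{The maximum likelihood estimator (MLE)}
\label{sec:mle}

\paragraph{Assumptions.} The variables $\beta_0\sim\Ncal(0,\Sigma_0)$, $w_t\sim\Ncal(0,\Sigma_w)$, and $\epsilon_t\sim\Ncal(0,\sigma^2)$ are independent. The triple $\theta_\star=(\As,\Sigma_w,\Sigma_0)$ is unknown. We assume $\sigma>0$ and, as in the analysis of \cite{jmss}, that $\sigma$ is known. Each $x_t$ is drawn, with fresh randomness, from an unknown distribution that may depend on all past data. For some $\kappa\in(0,1]$, every history, and every symmetric matrix $M$, we assume
\begin{equation}
\label{eq:design}
\EE[x_tx_t^\top\mid\Fcal_t]\preceq I
\qquad\text{and}\qquad
\PP\big(|x_t^\top Mx_t|\ge\kappa\|M\|_F\mid\Fcal_t\big)\ge\kappa .
\end{equation}
Standard Gaussian covariates satisfy \eqref{eq:design} with $\kappa=1/324$. Indeed, $Q=x^\top Mx$ has $\EE Q^2\ge2\|M\|_F^2$ and, by hypercontractivity, $\EE Q^4\le81(\EE Q^2)^2$, so the Paley--Zygmund inequality applies. Consequently \eqref{eq:design} also holds if $x_t$ is standard Gaussian with probability $1/100$ and is otherwise chosen in the unit ball by an adversary who sees the past data.

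\paragraph{The method.} For the analysis it helps to allow a deterministic drift. A \emph{model} $\nu=(A,W,V,h)$ postulates $\beta_0\sim\Ncal(0,V)$ and $\beta_{t+1}=A\beta_t+h_t+w_t$ with $w_t\sim\Ncal(0,W)$. A parameter $\theta=(A,W,V)$ is a model with $h=0$. The Kalman filter of $\nu$ starts from $m_0^\nu=0$, $P_0^\nu=V$ and computes
\begin{equation}
\label{eq:kf}
\begin{aligned}
\yt_t^\nu&=y_t-x_t^\top m_t^\nu, &
m_{t+1}^\nu&=A\big(m_t^\nu+P_t^\nu x_t\yt_t^\nu/s_t^\nu\big)+h_t,\\
s_t^\nu&=\sigma^2+x_t^\top P_t^\nu x_t,\qquad &
P_{t+1}^\nu&=A\big(P_t^\nu-P_t^\nu x_tx_t^\top P_t^\nu/s_t^\nu\big)A^\top+W.
\end{aligned}
\end{equation}
Let $p_{\nu,t}$ be the $\Ncal(0,s_t^\nu)$ density at $\yt_t^\nu$, and let $p_\nu=\prod_{t<T}p_{\nu,t}$. For $\nu=\theta_\star$ we omit the superscript and write $p_{\star,t}$ and $p_\star$.

In the joint law of states and data, the factors that generate the covariates involve neither the states nor $\nu$. Hence $p_\nu$ is the likelihood up to a common factor. For the same reason, $\beta_t\sim\Ncal(m_t,P_t)$ given $(\Fcal_t,x_t)$.

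The MLE $\that=(\Ah,\widehat W,\widehat V)$ maximizes $p_\theta$ over
\[
\Theta_a=\big\{(A,W,V):\ \|A\|\le a,\ \ a^{-1}I\preceq W,V\preceq aI\big\}.
\]
Let $\Pi_u$ be the spectral projector of $\As$ for the eigenvalues of modulus larger than one, and let $\Pi_s=I-\Pi_u$.

\begin{theorem}
\label{thm:main}
Suppose \eqref{eq:design} holds, $\As$ is regular, and $\theta_\star\in\Theta_a$ with $a\ge3$. Let $\delta\in(0,1/3)$ and $\ell=\log(a)\log(T/\delta)$. If $T\ge C\ell$, then with probability at least $1-\delta$ every $\that\in\Theta_a$ with $p_{\that}\ge p_\star$, and in particular the MLE, satisfies
\begin{subequations}
\begin{align}
\|\Ah-\As\|_F&\le C\sqrt{\ell/T},\label{eq:a}\\
\big\|(\Ah-\As)\Pi_sG_T^{1/2}\big\|_F&\le\ell^{C},\label{eq:b}\\
\big\|(\Ah-\As)\Pi_uG_T^{1/2}\big\|_F&\le\delta^{-C\log a}\,\ell^{C}.\label{eq:c}
\end{align}
\end{subequations}
\end{theorem}

The estimator knows neither the spectrum of $\As$ nor how the covariates are chosen. Since $C$ does not depend on $a$, one can take $a=\max\{3,\log T\}$, and for fixed $\delta$ the bounds \eqref{eq:b} and \eqref{eq:c} remain polylogarithmic. A power of $1/\delta$ appears only for the explosive modes, where it also appears for least squares on known states \cite{sr}. Reading the theorem along eigenvectors gives the announced rates.

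\begin{corollary}
\label{cor:modes}
On the event of Theorem~\ref{thm:main}, every unit vector $v\in\mathbb C^d$ with $\As v=\lambda v$ satisfies
\[
\|(\Ah-\As)v\|\le
\begin{cases}
C\sqrt{\ell/T}&\text{if }|\lambda|<1,\\
\ell^C\,T^{-r}&\text{if }|\lambda|=1,\\
\delta^{-C\log a}\,\ell^C\,|\lambda|^{-T}&\text{if }|\lambda|>1,
\end{cases}
\]
where $r\ge1$ is the largest integer such that $v$ lies in the range of $(\As-\lambda I)^{r-1}$.
\end{corollary}

These rates hold simultaneously. For example, a stable mode is learned at rate $T^{-1/2}$ even when an explosive mode dominates the labels by an exponential factor.

The constants in Theorem~\ref{thm:main} can be very large in terms of $d$. When the powers of $\As$ are controlled, the same approach gives explicit bounds and allows singular covariances. For $R\ge3$ define
\[
\Theta'_R=\Big\{(A,W,V):\ \max_{0\le j\le T}\|A^j\|\le R,\ \ 0\preceq W,V\preceq R\sigma^2I\Big\},
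\qquad
\Gamma_k=\sum_{j<k}\As^j\Sigma_w(\As^j)^\top .
\]

\begin{theorem}
\label{thm:explicit}
Suppose \eqref{eq:design} holds and $\theta_\star\in\Theta'_R$. Let $\delta\in(0,1/3)$, $\Lambda=cd^2\log(RTd/\delta)$, $k=\lfloor T/(64\Lambda)\rfloor$, and $\lambda_k=\lambda_{\min}(\Gamma_k)$. Let
\[
\sbar=\sigma^2+\max_{t<T}\EE\|\beta_t\|^2,
\qquad\text{or, if }\|\As\|\le1,\qquad
\sbar=c\Big(\sigma^2+d\tr\Sigma_w+\frac dT\tr\Sigma_0\Big).
\]
Suppose that $T\ge c\Lambda$ and
\[
\varepsilon:=c\left(\frac{\sbar}{\lambda_k}+\sqrt{\frac{\sbar}{\lambda_k}}\right)\sqrt{\frac\Lambda T}\le1.
\]
Then, with probability at least $1-\delta$, the MLE over $\Theta'_R$ satisfies $\|\Ah-\As\|_F\le(1+\|\As\|)\,\varepsilon$.
\end{theorem}

\begin{corollary}
\label{cor:stable}
Suppose \eqref{eq:design} holds, $\theta_\star\in\Theta'_R$, $\|\As^j\|\le\tau\gamma^j$ for all $j$ with $\gamma<1$, and $\Sigma_0=\Sigma_\infty$. Write $\lambda_\infty=\lambda_{\min}(\Sigma_\infty)$. If
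\[
T\ge c\Lambda\left[\frac{\sigma^4+(\tr\Sigma_\infty)^2}{\lambda_\infty^2}+\frac{\log(2\tau^2\|\Sigma_\infty\|/\lambda_\infty)}{1-\gamma^2}\right],
\]
then with probability at least $1-\delta$ the MLE over $\Theta'_R$ satisfies
\[
\|\Ah-\As\|_F\le c\,\frac{1+\|\As\|}{\lambda_\infty}\sqrt{\frac{d^2\log(RTd/\delta)}{T}\big[\sigma^4+(\tr\Sigma_\infty)^2\big]}.
\]
\end{corollary}

Since $\tr\Sigma_\infty\le d\|\Sigma_\infty\|$, this loses at most the square root of a logarithm against \eqref{eq:cm}. In exchange it removes $1/\delta$ and $\tau^3/(1-\gamma^2)$, and it allows adaptive, heavy-tailed covariates.

The second choice of $\sbar$ shows how the error improves near instability. Let $\As=\rho U$ with $U$ orthogonal and $0\le\rho\le1$. Take $\Sigma_w=I$, $\sigma=1$, $\Sigma_0\preceq TI$, and $R=T$. Then $\sbar\le cd^2$ and $1/\lambda_k\le1-\rho^2+1/k$. If $1-\rho^2\le d^{-2}$ and $T\ge cd^2\Lambda$, Theorem~\ref{thm:explicit} bounds the error, up to logarithms, by
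\[
d^2\sqrt{\frac{1-\rho^2+d^2/T}{T}},
\qquad\text{whereas \eqref{eq:cm} gives}\qquad
\frac{d^2}{\sqrt{T\delta(1-\rho^2)}}.
\]

\section{A meta-analysis of likelihood ratios with adaptive covariates}
\label{sec:meta}

This section makes no assumption on $\As$. We show that if a model from a small family explains the data about as well as the truth, then its transition matrix is close to $\As$. The true filter only needs to be accurate most of the time. Given $\sbar>0$, call a time $t\le T-2$ \emph{tracked} if
\[
\sigma^2+\tr P_t\le\sbar\qquad\text{and}\qquad\sigma^2+\tr(\As P_t\As^\top+\Sigma_w)\le\sbar .
\]

Fix a model $\nu=(A,W,V,h)$, and write $\Delta=A-\As$ and $\alpha=1+\|A\|$. Let
\[
\psi_t=1-\EE\Big[\sqrt{p_{\nu,t}/p_{\star,t}}\;\Big|\;\Fcal_t,x_t\Big]\in[0,1],\qquad H_t=\EE[\psi_t\mid\Fcal_t].
\]
Thus $\psi_t$ is the squared Hellinger distance between the two forecasts of $y_t$. CM uses two consecutive labels to recover $\Sigma_\infty$ and $\As\Sigma_\infty$. The next lemma, proved in Appendix~\ref{app:two}, is a conditional version of that idea.

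\begin{lemma}
\label{lem:two}
At every tracked time, $\min\{1,q_t\}\le c\,(H_t+\EE[H_{t+1}\mid\Fcal_t])$, where
\[
q_t=\frac1{\alpha^2}\left(\frac{\|\Delta m_t+h_t\|^2}{\sbar}+\frac{\|\Delta P_t\|_F^2}{\sbar^2}\right).
\]
\end{lemma}

We use two elementary facts about $[0,1]$-valued random variables. First, for $0\le r<1$,
\begin{equation}
\label{eq:rev}
\PP(Y\ge r)\ge(\EE Y-r)/(1-r).
\end{equation}
Second, if each $Y_j$ is $\mathcal G_{j+1}$-measurable for a filtration $(\mathcal G_j)$, then with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:mart}
\sum_{j<n}\EE[Y_j\mid\mathcal G_j]\le2\sum_{j<n}Y_j+2u .
\end{equation}
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_{j<n}(\frac12\EE[Y_j\mid\mathcal G_j]-Y_j)$ has mean at most one.

\begin{lemma}
\label{lem:meta}
Fix $\sbar>0$ and a finite set $\Qcal$ of models. Let $\Lambda\ge\log(3|\Qcal|/\delta)$, $T\ge c\Lambda$, and $k=\lfloor T/(64\Lambda)\rfloor$. With probability at least $1-\delta$ the following holds. If at most $T/128$ times are untracked, then every $\nu\in\Qcal$ with $p_\nu\ge p_\star/e$ satisfies
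\begin{equation}
\label{eq:meta}
\big\|\Delta\Gamma_k^{1/2}\big\|_F^2\le c\,\sbar\left(\alpha^2\frac\Lambda T+\alpha\|\Delta\|_F\sqrt{\frac\Lambda T}\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\nu$. We exclude three events, each of probability at most $e^{-\Lambda}$, and then take a union bound over $\Qcal$. Let $g=\|\Delta\Gamma_k^{1/2}\|_F^2$, which we may assume is positive.

\emph{The forecasts are close.} We have $\EE[\sqrt{p_{\nu,t}/p_{\star,t}}\mid\Fcal_t]=1-H_t\le e^{-H_t}$. Hence $\sqrt{p_\nu/p_\star}\exp(\sum_tH_t)$ has mean at most one. Outside the first event it is at most $e^\Lambda$, so $p_\nu\ge p_\star/e$ implies $\sum_tH_t\le\Lambda+1/2$. Outside the second event, \eqref{eq:mart} gives $\sum_{t\le T-2}\EE[H_{t+1}\mid\Fcal_t]\le2\sum_tH_t+2\Lambda$. By Lemma~\ref{lem:two},
\begin{equation}
\label{eq:sumq}
\sum_{t\text{ tracked}}\min\{1,q_t\}\le c\Lambda .
\end{equation}

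\emph{The error is often excited.} Let $Z_t=\Delta\beta_t+h_t$ and
\[
\phi_t=\EE\big[\|Z_t\|^2\mid\Fcal_t\big]=\|\Delta m_t+h_t\|^2+\tr(\Delta P_t\Delta^\top).
\]
Let $t\ge t_0+k$. Given $\Fcal_{t_0}$ and $\beta_{t_0}$, the vector $Z_t$ is Gaussian with covariance $\Delta\Gamma_{t-t_0}\Delta^\top$, whose trace is at least $g$. Whatever the mean, each coordinate has absolute value at least half its standard deviation with probability at least $3/5$. Apply \eqref{eq:rev}, with $r=1/5$, to the variance-weighted average of the indicators of these events. This gives $\PP(\|Z_t\|^2\ge g/20\mid\Fcal_{t_0})\ge1/2$. On $\{\phi_t<g/80\}$, Markov's inequality gives $\PP(\|Z_t\|^2\ge g/20\mid\Fcal_t)\le1/4$. Therefore
\[
\PP(\phi_t\ge g/80\mid\Fcal_{t_0})\ge1/4 .
\]
Let $n=\lfloor(T-1)/(2k)\rfloor$, so that $n\ge16\Lambda$ and $nk\ge T/4$. For $0\le j<n$, let $Y_j$ be the fraction of times in $[(2j+1)k,(2j+2)k)$ with $\phi_t\ge g/80$. Then $\EE[Y_j\mid\Fcal_{2jk}]\ge1/4$. Outside the third event, \eqref{eq:mart} gives $\sum_jY_j\ge n/8-\Lambda\ge n/16$. So at least $T/64$ times $t\le T-2$ have $\phi_t\ge g/80$.

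\emph{Conclusion.} At least $T/128$ of these times are tracked. By \eqref{eq:sumq} and $T\ge c\Lambda$, one of them has $q_t\le c\Lambda/T$. At that time,
\[
g/80\le\|\Delta m_t+h_t\|^2+\|\Delta\|_F\|\Delta P_t\|_F\le\sbar\alpha^2q_t+\sbar\alpha\|\Delta\|_F\sqrt{q_t}.\qedhere
\]
\end{proof}

The left side of \eqref{eq:meta} is at least $\lambda_k\|\Delta\|_F^2$. Solving the quadratic inequality gives $\|\Delta\|_F\le\alpha\varepsilon_0$, where $\varepsilon_0=c(\sbar/\lambda_k+\sqrt{\sbar/\lambda_k})\sqrt{\Lambda/T}$. Since $\alpha\le1+\|\As\|+\|\Delta\|_F$, whenever $\varepsilon_0\le1/2$ we get
\begin{equation}
\label{eq:solve}
\alpha\le2(1+\|\As\|)\qquad\text{and}\qquad\|\Delta\|_F\le2(1+\|\As\|)\,\varepsilon_0 .
\end{equation}

\section{Comparison with identification from known states}
\label{sec:known}

When the states are given, the MLE of $\As$ is ordinary least squares. Simchowitz et al.\ \cite{smtjr} analyzed it for spectral radius at most one, and Faradonbeh et al.\ \cite{ftm} and Sarkar and Rakhlin \cite{sr} covered regular explosive matrices. The three regimes of Corollary~\ref{cor:modes} are the ones found in those works.

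For fixed $\delta$ and $a$, Theorem~\ref{thm:main} gives $\|(\Ah-\As)v\|\le\operatorname{polylog}(T)\,\|G_T^{-1/2}v\|$ for all $v$ at once. A standard two-point argument (compare \cite{jp}) shows that $\|G_T^{-1/2}v\|$ is the smallest scale that can be resolved, even with known states.

\begin{prop}
Let $\Sigma_0\succ0$, $\mu=\lambda_{\min}(\Sigma_w)>0$, and $v\in\RR^d\setminus\{0\}$. There is a regular $A'$ with $\|(A'-\As)G_T^{1/2}\|_F\le\sqrt\mu$ and the following property. For every estimator $\widetilde A$ based on the data and on $\beta_0,\dots,\beta_{T-1}$,
\[
\max_{A\in\{\As,A'\}}\PP_{(A,\Sigma_w,\Sigma_0)}\Big(\|(\widetilde A-A)v\|\ge\tfrac13\sqrt\mu\,\|G_T^{-1/2}v\|\Big)\ge\tfrac14 .
\]
\end{prop}

\begin{proof}
For a unit vector $u$, let $A'=\As+\frac34\sqrt\mu\,uv^\top G_T^{-1}/\|G_T^{-1/2}v\|$. Perturb it slightly to make its eigenvalues distinct. Then $\|(A'-\As)G_T^{1/2}\|_F\le\sqrt\mu$ and $\|(A'-\As)v\|\ge\frac23\sqrt\mu\|G_T^{-1/2}v\|$. The Kullback--Leibler divergence between the two laws is $\frac12\sum_{t\le T-2}\EE\|(A'-\As)\beta_t\|^2_{\Sigma_w^{-1}}\le\frac12$. By Pinsker's inequality their total variation distance is at most $1/2$. The two events on which the estimator succeeds are disjoint, so their probabilities sum to at most $3/2$.
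\end{proof}

\section{Related work}
\label{sec:related}

The closest work is \cite{jmss}, from which we take the problem and the idea of comparing consecutive labels. Likelihood methods for \eqref{eq:model} are much older. Pagan \cite{pagan} gave sufficient conditions for consistency and asymptotic normality, and Shumway and Stoffer \cite{ss} proposed computing the MLE by Expectation-Maximization (EM). Douc et al.\ \cite{douc} proved consistency for ergodic hidden Markov models. Kozdoba et al.\ \cite{kozdoba} gave finite sample bounds for the noise variances when the coefficients are known to follow a random walk.

Several papers study other time-varying observation maps. Jalali and Willett \cite{jw}, Dalle and de Castro \cite{dalle}, and Ruwanpathirana et al.\ \cite{rtw} estimate transition matrices from randomly missing entries. Sattar et al.\ \cite{sjd} treat bilinear observations with actuation; see also \cite{survey}. These results assume stability. We do not know of a published finite sample guarantee for estimating $\As$ in \eqref{eq:model} with explosive dynamics or with adaptive covariates.

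Our proofs use several known ideas. Bounding Hellinger distances through the square root of the likelihood ratio is classical \cite{vdg,zhang}, and its sequential form appears in \cite{flambe}. Ziemann \cite{ziemann} applied it to fully observed autoregressions, without stability when the class is finite, and Shekhtman et al.\ \cite{shekhtman} applied it to many trajectories. The blocks in Lemma~\ref{lem:meta} follow the small-ball method of \cite{smtjr}. Approximating an explosive trajectory by $\As^tz$ goes back to Anderson \cite{anderson} and Lai and Wei \cite{lw}, and anti-concentration of $z$ is used in \cite{ftm,sr}. Ghai et al.\ \cite{ghai} control marginally stable trajectories through the Cayley--Hamilton theorem for powers of the transition matrix. Finally, we compare likelihoods through the Jensen inequality that underlies EM \cite{dlr}. Our new ingredients are Lemma~\ref{lem:two}, the uniform reconstruction bound in Lemma~\ref{lem:window}, and the reduction to models with drift.

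\section{Conclusion and open questions}

For every regular transition matrix, hiding the states as in \eqref{eq:model} changes the estimation rates in $T$ by at most logarithmic factors. This holds in each direction and under adaptive covariates. Several questions remain.
\begin{itemize}
\item Can the guarantee of Theorem~\ref{thm:main} be attained in time polynomial in $d$ and $T$? Our result covers any iterate of EM in $\Theta_a$ whose likelihood reaches $p_\star$, but it does not show that EM gets there.
\item What is the right dependence on $d$ for explosive systems, and can the logarithms be removed?
\item Does the Gaussian likelihood give the same rates when the noise is not Gaussian?
\item What replaces \eqref{eq:design} when $x_t$ is a deterministic function of the past, as in a time-varying autoregression?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:two}}
\label{app:two}

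We first note that for every $\Fcal_t$-measurable matrix $N$,
\begin{equation}
\label{eq:Nx}
\PP\big(\|Nx_t\|^2\ge\kappa^2\|N\|_F^2/2\mid\Fcal_t\big)\ge\kappa/2 .
\end{equation}
For $N\neq0$ with rows $n_i^\top$, let $Y=\|N\|_F^{-2}\sum_i\|n_i\|^2\,\mathbf 1\{(n_i^\top x_t)^2\ge\kappa\|n_i\|^2\}$. Its conditional mean is at least $\kappa$, by \eqref{eq:design} with $M=n_in_i^\top$. Since $\|Nx_t\|^2\ge\kappa Y\|N\|_F^2$, the claim follows from \eqref{eq:rev}.

\paragraph{One step.} Let $D_t=m_t^\nu-m_t$ and $E_t=P_t^\nu-P_t$, so that $s_t^\nu-s_t=x_t^\top E_tx_t$. The two forecasts are Gaussian, so
\[
1-\psi_t=\left(\frac{2\sqrt{s_ts_t^\nu}}{s_t+s_t^\nu}\right)^{1/2}\exp\left(-\frac{(x_t^\top D_t)^2}{4(s_t+s_t^\nu)}\right).
\]
If $s_t^\nu/s_t\notin[1/2,2]$, the first factor is at most $0.98$. Otherwise its square is at most $1-(s_t^\nu/s_t-1)^2/18$, and $s_t+s_t^\nu\le3s_t$. In both cases
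\begin{equation}
\label{eq:point}
\min\left\{1,\ \frac{(x_t^\top D_t)^2}{s_t}+\frac{(x_t^\top E_tx_t)^2}{s_t^2}\right\}\le c\,\psi_t .
\end{equation}
Suppose $\sigma^2+\tr P_t\le\sbar$. Then $\EE[s_t\mid\Fcal_t]\le\sbar$, so $s_t\le2\sbar/\kappa$ except with conditional probability $\kappa/2$. Applying \eqref{eq:design} separately to $D_tD_t^\top$ and to $E_t$, we obtain
\begin{equation}
\label{eq:one}
\min\left\{1,\ \frac{\|D_t\|^2}{\sbar}+\frac{\|E_t\|_F^2}{\sbar^2}\right\}\le cH_t .
\end{equation}

\paragraph{Two steps.} Condition on $\Fcal_t$ at a tracked time. We drop the index $t$ and mark the filter of $\nu$ with primes. Let $\xi=\min\{1,q_t\}$, and let $\zeta>0$ be a small number depending only on $\kappa$. If $H_t\ge\zeta^2\xi$ we are done. Otherwise \eqref{eq:one} gives, with constants independent of $\zeta$,
\[
\|D\|\le c\zeta\sqrt{\xi\sbar},\qquad\|E\|_F\le c\zeta\sqrt\xi\,\sbar,\qquad\|P'\|\le2\sbar .
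\]
Let $N=AP'-\As P=\Delta P+AE$. By Markov's inequality and \eqref{eq:Nx}, with probability at least $\kappa/4$ the covariate $x$ satisfies
\[
\psi\le8\zeta^2\xi/\kappa,\qquad s\le8\sbar/\kappa,\qquad\|Nx\|^2\ge\kappa^2\|N\|_F^2/2 .
\]
Fix such an $x$. By \eqref{eq:point}, $|x^\top D|\le c\zeta\sqrt{\xi s}$ and $|s'/s-1|\le c\zeta\sqrt\xi\le1/2$. Hence $\|P'x\|^2\le\|P'\|s'\le3\sbar s$.

The variable $Z=\yt/\sqrt s$ is standard Gaussian given $x$, and $\yt'=\yt-x^\top D$. So \eqref{eq:kf} gives $D_{t+1}=u+Zv$, where
\[
u=\Delta m+h+AD-\frac{x^\top D}{s'}AP'x,\qquad v=\frac{Nx+(s/s'-1)AP'x}{\sqrt s}.
\]
The preceding bounds imply
\[
\|u\|\ge\|\Delta m+h\|-c\zeta\alpha\sqrt{\xi\sbar},\qquad
\|v\|\ge\frac{\|\Delta P\|_F}{c\sqrt{\sbar}}-c\zeta\alpha\sqrt{\xi\sbar}.
\]
By the definition of $q_t$, we have $\|\Delta m+h\|+\|\Delta P\|_F/\sqrt{\sbar}\ge\alpha\sqrt{\xi\sbar}$. For small enough $\zeta$ it follows that $\|u\|^2+\|v\|^2\ge\xi\sbar/c$. With probability at least $0.15$ we have both $|Z|\ge1$ and $Zu^\top v\ge0$, and then $\|D_{t+1}\|^2\ge\xi\sbar/c$.

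Finally, $P_{t+1}\preceq\As P_t\As^\top+\Sigma_w$ and $t$ is tracked, so \eqref{eq:one} applies at time $t+1$. Thus $H_{t+1}\ge\xi/c$ with conditional probability at least $0.15\,\kappa/4$. \qed

\section{Proof of Theorem~\ref{thm:main}}

It suffices to prove the theorem with failure probability $C\delta$. Indeed, dividing $\delta$ by a constant changes $\ell$ and $\log(1/\delta)$ by constant factors. We often use that any fixed polynomial in $a$, $T$, and $1/\delta$ is at most $e^{C\ell}$.

\subsection{Reconstructing the state from a window of data}

Let $S$ be the shift on sequences, $(Su)_j=u_{j+1}$, and let $\chi_A$ be the characteristic polynomial of $A$. Let $\Dcal$ be the space of sequences $h$ in $\RR^d$ with $\chi_{\As}(S)h=0$. It has dimension $d^2$. The event in the next lemma works for all matrices $A$ at once, so we may apply it to $\Ah$.

\begin{lemma}
\label{lem:window}
For $1\le L\le t<T$ there is an event $\Wcal(t,L)\in\Fcal_t$ with $\PP(\Wcal(t,L)^c\mid\Fcal_{t-L})\le Ce^{-L/C}$ on which the following statements hold for all $a\ge3$.

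\emph{(i)} Let $\|A\|\le2a$ and $h\in\Dcal$. If two sequences $b,b'$ satisfy
\[
\|b_{j+1}-Ab_j-h_j\|\le\omega,\qquad\|b'_{j+1}-\As b'_j\|\le\omega,\qquad|x_j^\top(b_j-b'_j)|\le\omega
\]
for $t-L\le j<t$, then $\|b_t-b'_t\|\le a^{CL}\omega$.

\emph{(ii)} Every model $\nu$ with $(A,W,V)\in\Theta_{2a}$ has $\|P_t^\nu\|\le a^{CL}$.
\end{lemma}

\begin{proof}
Relabel the times $t-L,\dots,t$ as $0,\dots,L$, and let $n=2d$. If $L<n$ we take the empty event. Otherwise let $B=\sqrt{2d/\kappa}$ and $n_0=\lceil2B\sqrt{d/\kappa}\rceil$.

\emph{The event.} Call a sequence $\bar u_0,\dots,\bar u_L\in\RR^d$ \emph{exact} if $\chi(S)\bar u=0$ for some monic real polynomial $\chi$ of degree $n$. Its entries $\bar u_{j,i}$ are polynomials of degree at most $L$ in $n+nd$ variables, namely the coefficients of $\chi$ and the first $n$ terms. The \emph{type} of $\bar u$ is the list of signs, in $\{-,0,+\}$, of
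\[
\bar u_{j,i}\quad\text{and}\quad n_0^2\bar u_{j,i}^2-r^2\|\bar u_j\|^2\qquad(0\le j<L,\ 1\le i\le d,\ 1\le r\le n_0).
\]
Any $m$ real polynomials of degree at most $D$ in $N\ge2$ variables have at most $(50Dm)^N$ sign patterns \cite[Theorem 6.2.1]{matousek}. So there are at most $CL^C$ types. Two sequences of the same type vanish at the same indices $j<L$. At the other such indices their normalized terms differ by at most $\sqrt d/n_0\le\sqrt\kappa/(2B)$.

Fix one deterministic representative of each type, and fix $\lfloor L/n\rfloor$ disjoint runs of $n$ consecutive indices in $[0,L)$. Let $\Wcal(t,L)$ be the event that each representative $\bar u$ has a run throughout which $\|x_j\|\le B$ and $|x_j^\top\bar u_j|\ge\sqrt\kappa\|\bar u_j\|$. By \eqref{eq:design} and Markov's inequality, each index meets both conditions with conditional probability at least $\kappa/2$. The failure probability is therefore at most
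\[
CL^C\big(1-(\kappa/2)^n\big)^{\lfloor L/n\rfloor}\le Ce^{-L/C}.
\]
On $\Wcal(t,L)$, \emph{every} exact sequence has a run throughout which
\begin{equation}
\label{eq:run}
\|x_j\|\le B\qquad\text{and}\qquad|x_j^\top\bar u_j|\ge\tfrac12\sqrt\kappa\,\|\bar u_j\| .
\end{equation}

\emph{Part (i).} Let $u=b-b'$ and $\chi=\chi_A\chi_{\As}$. The identity $\chi_A(S)I=\operatorname{adj}(SI-A)(SI-A)$ and $\chi_{\As}(S)h=0$ give
\[
\chi(S)u=\chi_{\As}(S)\operatorname{adj}(SI-A)\,(Sb-Ab-h)-\chi_A(S)\operatorname{adj}(SI-\As)\,(Sb'-\As b').
\]
The two polynomials in $S$ that act on the residuals have degree $n-1$ and coefficients of norm at most $a^C$. Hence $\|(\chi(S)u)_j\|\le a^C\omega$ for $0\le j\le L-n$.

Let $\bar u$ solve $\chi(S)\bar u=0$ with the same first $n$ terms as $u$. The coefficients of $\chi$ are bounded by $a^C$, so by induction $\|u_j-\bar u_j\|\le a^{CL}\omega$ for $j\le L$. On the run given by \eqref{eq:run},
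\[
\|\bar u_j\|\le\frac2{\sqrt\kappa}\big(|x_j^\top u_j|+B\|u_j-\bar u_j\|\big)\le a^{CL}\omega .
\]
These $n$ consecutive terms determine all later ones through the recurrence. Thus $\|\bar u_L\|\le a^{CL}\omega$, and likewise $\|u_L\|\le a^{CL}\omega$.

\emph{Part (ii).} We return to the original time labels. Under $\nu$, the precision matrix of $(\beta_0,\dots,\beta_t)$ given $\Fcal_t$ has quadratic form
\[
Q(b)=\|b_0\|_{V^{-1}}^2+\sum_{j<t}\|b_{j+1}-Ab_j\|_{W^{-1}}^2+\sigma^{-2}\sum_{j<t}(x_j^\top b_j)^2 .
\]
The last diagonal block of its inverse is $P_t^\nu$, so $\|P_t^\nu\|=\max\{\|b_t\|^2:Q(b)\le1\}$. Apply (i) with $h=0$, $b'=0$, and $\omega=\max\{\sqrt{2a},\sigma\}$.
\end{proof}

\subsection{A high probability event}

Let $\Ucal$ be the range of $\Pi_u$. Negative powers of $\As$ refer to its restriction to $\Ucal$, and they decay geometrically. Extend the process noise to all $t\ge0$ and set
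\[
z=\Pi_u\beta_0+\sum_{j\ge0}\As^{-j-1}\Pi_uw_j,\qquad
r_t=\beta_t-\As^tz=\Pi_s\beta_t-\sum_{j\ge t}\As^{t-j-1}\Pi_uw_j .
\]
The powers of $\As\Pi_s$ grow at most polynomially. Hence $\EE\|r_t\|^2\le T^C$ for $t<T$, and $\|\Pi_sG_T^{1/2}\|_F\le T^C$.

Let $t_1=T-1-d$, $L=\lceil C\log(T/\delta)\rceil$, and $L_1=\lceil C\log(1/\delta)\rceil$. With probability at least $1-C\delta$, all of the following hold.
\begin{itemize}
\item[(E1)] For all $t<T$, the quantities $\|\beta_0\|$, $\|w_t\|$, $|\epsilon_t|$, $|\yt_t|/\sqrt{s_t}$, and $\|G_T^{-1/2}\beta_t\|$ are at most $C\sqrt\ell$. Also $\|x_t\|,\|r_t\|\le e^{C\ell}$.
\item[(E2)] $\Wcal(t,L)$ occurs for all $L\le t<T$.
\item[(E3)] For all $t_1-L_1\le t<T$, the event $\Wcal(t,L_1)$ occurs and $\|x_t\|\le\delta^{-C}$.
\item[(E4)] At most $T/128$ times are untracked at a level $\sbar=C$.
\item[(E5)] For every matrix $M$, $\ \|M\As^{t_1}\Pi_u\|\le\delta^{-C}\max_{t_1\le t\le T-2}\|M\As^tz\|$.
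\end{itemize}
Statements (E1)--(E3) follow from Gaussian tail bounds, Markov's inequality, Lemma~\ref{lem:window}, and union bounds.

For (E4), choose a constant $L_0$ for which the failure probability in Lemma~\ref{lem:window} is at most $10^{-3}$. Apply part (ii) to $\theta_\star$ with a value of $a$ that depends only on $\theta_\star$. This shows that on $\Wcal(t,L_0)$ the time $t$ is tracked at a level $C$. Now apply Azuma's inequality to the indicators of $\Wcal(t,L_0)^c$ along each residue class modulo $L_0$. With probability $1-\delta$, the number of untracked times is at most $L_0+10^{-3}T+L_0\sqrt{2T\log(L_0/\delta)}\le T/128$.

Statement (E5) is the only place where we use regularity. It is trivial if $n=\dim\Ucal$ is zero. Otherwise, write $K(z)=[z,\As z,\dots,\As^{n-1}z]$ as an $n\times n$ matrix in an orthonormal basis of $\Ucal$. By regularity, the minimal and characteristic polynomials of $\As|_\Ucal$ coincide. So $\As|_\Ucal$ has a real cyclic vector, and $f=\det K$ is a nonzero polynomial of degree $n$. The Gaussian vector $z$ is nondegenerate on $\Ucal$. The Carbery--Wright inequality \cite{cw} states that for a nonzero polynomial of degree $n$ in such a vector,
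\[
\PP\big(|f(z)|\le u\,(\EE f(z)^2)^{1/2}\big)\le c\,n\,u^{1/n}\qquad(u>0).
\]
With probability $1-C\delta$ we thus have $|f(z)|\ge\delta^n/C$ and $\|z\|\le1/\delta$, so that $\|K(z)^{-1}\|\le\delta^{-C}$. For a unit vector $v$, expand $\Pi_uv$ in the columns of $K(z)$ and apply $M\As^{t_1}$. This gives (E5).

From now on we assume (E1)--(E5). We have $\|P_t\|\le e^{C\ell}$ for all $t<T$. For $t\ge L$ this follows from (E2) and Lemma~\ref{lem:window}(ii), and for $t<L$ from $P_t\preceq\EE\beta_t\beta_t^\top$. Together with (E1), this gives
\begin{equation}
\label{eq:pstar}
p_{\star,t}\ge e^{-C\ell}\qquad(t<T).
\end{equation}

\subsection{Localizing the estimate}

Fix $\that\in\Theta_a$ with $p_{\that}\ge p_\star$, and let $\Dh=\Ah-\As$. For a path $b=(b_0,\dots,b_{T-1})$ define
\[
J(b)=\|b_0\|^2_{\widehat V^{-1}}+\sum_{t\le T-2}\|b_{t+1}-\Ah b_t\|^2_{\widehat W^{-1}}+\sigma^{-2}\sum_{t<T}(y_t-x_t^\top b_t)^2 .
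\]
The posterior law $\pi$ of the path under $\that$ is Gaussian, with density proportional to $e^{-J/2}$. Gaussian integration gives
\[
p_{\that}=e^{-\min J/2}\prod_{t<T}(2\pi s_t^{\that})^{-1/2},\qquad \EE_{b\sim\pi}J(b)=\min J+dT.
\]
Since $s_t^{\that}\ge\sigma^2$, the bound \eqref{eq:pstar} implies $\min J\le CT\ell$. Hence
\begin{equation}
\label{eq:J}
\min J\le\EE_{b\sim\pi}J(b)\le e^{C\ell}.
\end{equation}
Next, every path $b$ satisfies
\begin{equation}
\label{eq:path}
\max_{t<T}\|b_t-\beta_t\|\le e^{C\ell}\big(1+\sqrt{J(b)}\big).
\end{equation}
For $t\ge L$, this is Lemma~\ref{lem:window}(i) with $A=\Ah$, $h=0$, $b'=\beta$, and $\omega=C(\sqrt\ell+\sqrt{aJ(b)})$. For $t<L$, both $\|b_t\|$ and $\|\beta_t\|$ are at most $La^L\omega$.

For any matrix $A$, drift $h$, and path $b$, the dynamics \eqref{eq:model} give the identity
\begin{equation}
\label{eq:id}
(A-\As)\beta_t+h_t=(b_{t+1}-\beta_{t+1})-A(b_t-\beta_t)-(b_{t+1}-Ab_t-h_t)+w_t .
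\end{equation}
Take $A=\Ah$, $h=0$, and $b$ the minimizer of $J$. By \eqref{eq:J} and \eqref{eq:path}, $\|\Dh\beta_t\|\le e^{C\ell}$ for $t\le T-2$. Define
\[
\widehat h_t=\Dh\As^tz=\Dh\beta_t-\Dh r_t .
\]
By the Cayley--Hamilton theorem, $\widehat h\in\Dcal$. Using (E1), then (E5) and the decay of $\As^{-t_1}$ on $\Ucal$, we find a constant $C_0$ such that
\begin{equation}
\label{eq:local}
\max_{t\le T-2}\|\widehat h_t\|\le e^{C_0\ell}\qquad\text{and}\qquad\|\Dh\Pi_u\|\le e^{C_0\ell-T/C_0}.
\end{equation}

\subsection{Reducing to a small family of models}

Let $\mathcal M$ be the deterministic set of models $(A,W,V,h)$ with
\[
(A,W,V)\in\Theta_{2a},\qquad(A-\As)\Pi_u=0,\qquad h\in\Dcal,\qquad\max_{t\le T-2}\|h_t\|\le e^{C_0\ell}.
\]
It lies in a space of dimension at most $4d^2$, on which we use the norm
\[
\max\Big\{\|A\|,\ \|W\|,\ \|V\|,\ \max_{t\le T-2}\|h_t\|\Big\}.
\]
Let $\eta=e^{-C_1\ell}$ for a large constant $C_1$, and let $\Qcal$ be a maximal $\eta$-separated subset of $\mathcal M$. A volume comparison gives $\log|\Qcal|\le C(1+C_1)\ell$.

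We take the constant in $T\ge C\ell$ large enough, given $C_1$, that \eqref{eq:local} yields $\|\Dh\Pi_u\|\le\eta$. Then $(\Ah-\Dh\Pi_u,\widehat W,\widehat V,\widehat h)\in\mathcal M$. Let $\nu=(A,W,V,h)\in\Qcal$ be within distance $\eta$ of this point, and let $\Delta=A-\As$. Then $\|\Ah-A\|\le2\eta$. We claim that
\begin{equation}
\label{eq:claim}
p_\nu\ge p_{\that}/e\ge p_\star/e .
\end{equation}

Since $\Delta$ vanishes on $\Ucal$, we have $(\Ah-A)\As^tz=\widehat h_t$. Therefore, for every path $b$,
\[
\Ah b_t-Ab_t-h_t=(\Ah-A)(b_t-\beta_t+r_t)+(\widehat h_t-h_t).
\]
The exponentially large part of the state has cancelled. By \eqref{eq:path} and (E1), this vector has norm at most $\eta e^{C\ell}(1+\sqrt{J(b)})$. We also have
\[
\|b_{t+1}-\Ah b_t\|\le\sqrt{aJ(b)},\qquad\|W^{-1}-\widehat W^{-1}\|\le2a^2\eta,\qquad|\log\det W-\log\det\widehat W|\le2ad\eta,
\]
and the corresponding bounds for $b_0$ and $V$. Let $f_\nu$ and $f_{\that}$ be the prior densities of the state path under the two models. Comparing their logarithms term by term gives
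\[
|\log f_\nu(b)-\log f_{\that}(b)|\le\eta e^{C\ell}(1+J(b)),
\]
where $C$ does not depend on $C_1$. The two models have the same law of labels given states. So Jensen's inequality and \eqref{eq:J} give
\[
\log\frac{p_\nu}{p_{\that}}=\log\EE_{b\sim\pi}\frac{f_\nu(b)}{f_{\that}(b)}\ge\EE_{b\sim\pi}\log\frac{f_\nu(b)}{f_{\that}(b)}\ge-\eta e^{C\ell}.
\]
We fix $C_1$ so large that the right side is at least $-1$, which proves \eqref{eq:claim}. We also require $\eta\le1/T$ and $\eta\|\Pi_sG_T^{1/2}\|_F\le1$.

\subsection{Completing the proof}

\paragraph{Bound \eqref{eq:a}.} Apply Lemma~\ref{lem:meta} to $\Qcal$ with $\Lambda=C\ell$, using (E4) and \eqref{eq:claim}. Here $\sbar=C$ and $\lambda_k\ge\lambda_{\min}(\Sigma_w)$. For $T\ge C\ell$, the bounds \eqref{eq:solve} and \eqref{eq:meta} give
\begin{equation}
\label{eq:short}
\|\Delta\|_F\le C\sqrt{\ell/T}\qquad\text{and}\qquad\|\Delta\Gamma_k^{1/2}\|_F^2\le C\ell/T,
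\end{equation}
where $k\ge\max\{d,T/(C\ell)\}$. Since $\|\Ah-A\|\le2/T$, this proves \eqref{eq:a}.

\paragraph{Bound \eqref{eq:b}.} We pass from $\Gamma_k$ to $\Gamma_T$ by doubling. Let $A_s=\As\Pi_s$. Since $\Delta=\Delta\Pi_s$,
\[
g(n):=\|\Delta\Gamma_n^{1/2}\|_F^2=\sum_{t<n}\|F(t)\|_F^2,\qquad F(t)=\Delta A_s^t\Sigma_w^{1/2}.
\]
For each $j\ge1$ the matrix $A_s^j$ has spectral radius at most one. The absolute values of the coefficients of its characteristic polynomial therefore sum to at most $2^d$. By the Cayley--Hamilton theorem, $F(t+dj)=\sum_{i<d}\gamma_iF(t+ij)$ for all $t\ge0$, with $\sum_i|\gamma_i|\le2^d$.

Let $N_i^2=\sum_{ij\le t<(i+1)j}\|F(t)\|_F^2$. The triangle inequality gives $N_{i+d}\le2^d\max\{N_i,\dots,N_{i+d-1}\}$, and so
\[
g(2dj)\le2d\,4^{d^2}g(dj)\qquad(j\ge1).
\]
Start from $j=\lfloor k/d\rfloor$ and double at most $\log_2(C\ell)$ times. This gives $g(T)\le\ell^Cg(k)$. As $\Sigma_0\preceq C\Sigma_w$, we have $G_T\preceq CT\,\Gamma_T$. With \eqref{eq:short} we conclude that
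\begin{equation}
\label{eq:long}
\|\Delta G_T^{1/2}\|_F\le\ell^C .
\end{equation}
Now \eqref{eq:b} follows from $\Dh\Pi_s=\Delta+(\Ah-A)\Pi_s$ and $\eta\|\Pi_sG_T^{1/2}\|_F\le1$.

\paragraph{Bound \eqref{eq:c}.} We first show that $\nu$ forecasts every single label well. For each $\nu'\in\Qcal$ and $t<T$, the product $\prod_{j\ne t}p_{\nu',j}/p_{\star,j}$ has mean one. With probability $1-\delta$, all these products are at most $T|\Qcal|/\delta$. Then \eqref{eq:claim} and \eqref{eq:pstar} give $p_{\nu,t}\ge e^{-C\ell}$. Since $s_t^\nu\ge\sigma^2$, it follows that
\[
(\yt_t^\nu)^2\le C\ell\,s_t^\nu\qquad(t<T).
\]
Write $\Xi$ for any quantity of the form $\delta^{-C\log a}\ell^C$, and note that $a^{CL_1}\le\Xi$. Let $t_1-L_1\le t\le T-2$. By (E3) and Lemma~\ref{lem:window}(ii), $\|P_t^\nu\|$, $\|x_t\|$, $s_t^\nu$, and hence $|\yt_t^\nu|$ are at most $\Xi$. So \eqref{eq:kf} gives
\[
\|m_{t+1}^\nu-Am_t^\nu-h_t\|\le\Xi\qquad\text{and}\qquad|x_t^\top(m_t^\nu-\beta_t)|=|\epsilon_t-\yt_t^\nu|\le\Xi .
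\]
Apply Lemma~\ref{lem:window}(i) with window length $L_1$, $b=m^\nu$, and $b'=\beta$. It gives $\|m_t^\nu-\beta_t\|\le\Xi$ for $t_1\le t\le T-1$. By \eqref{eq:id}, $\|\Delta\beta_t+h_t\|\le\Xi$ for $t_1\le t\le T-2$. Also $\|\Delta\beta_t\|\le\ell^C$, by \eqref{eq:long} and (E1). Hence, for these $t$,
\[
\|\Dh\As^tz\|=\|\widehat h_t\|\le\|h_t\|+\eta\le\Xi,
\]
and (E5) gives $\|\Dh\As^{t_1}\Pi_u\|\le\Xi$.

Finally, $\Pi_u\beta_t=\As^tz_t$, where $z_t\in\Ucal$ is a partial sum of the series defining $z$. Thus $\EE\|z_t\|^2\le C$. For every fixed matrix $M$,
\[
\|M\Pi_uG_T^{1/2}\|_F^2=\sum_{t<T}\EE\|M\As^{t_1}\Pi_u\As^{t-t_1}z_t\|^2\le C\|M\As^{t_1}\Pi_u\|^2,
\]
because $t-t_1\le d$ and the negative powers decay geometrically. This inequality between the two outer terms is deterministic, so we may take $M=\Dh$. That proves \eqref{eq:c}. \qed

\section{Proof of Theorem~\ref{thm:explicit}}

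After dividing the states and labels by $\sigma$, we may assume $\sigma=1$.

\subsection{Discretizing the parameter set}

The likelihood $p_\theta$ is the $\Ncal(0,K_\theta)$ density at $y=(y_t)_{t<T}$. Here $K_\theta=I+[x_i^\top\Sigma_{ij}(\theta)x_j]_{i,j}\succeq I$, and $\Sigma_{ij}(\theta)$ is the covariance of $\beta_i$ and $\beta_j$ under $\theta$. Each $\Sigma_{ij}(\theta)$ is a sum of at most $T$ terms $A^mM(A^n)^\top$ with $M\in\{W,V\}$ and $m,n<T$.

Suppose the three matrices of $\theta,\theta'\in\Theta'_R$ differ by at most $\eta$ in Frobenius norm. Telescoping gives $\|A^n-(A')^n\|\le TR^2\eta$, so $\|\Sigma_{ij}(\theta)-\Sigma_{ij}(\theta')\|\le3T^2R^4\eta$. Differentiating the log-density along the segment from $K_\theta$ to $K_{\theta'}$ gives
\[
|\log p_\theta-\log p_{\theta'}|\le\tfrac12(T+\|y\|^2)\|K_\theta-K_{\theta'}\|\le\tfrac32T^2R^4\eta\,(T+\|y\|^2)\sum_{t<T}\|x_t\|^2 .
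\]
Since $x_t$ and $\beta_t$ are independent given $\Fcal_t$, we have $\EE y_t^2\le1+\EE\|\beta_t\|^2\le1+dTR^3$. Also $\EE\|x_t\|^2\le d$. By Markov's inequality, for $\eta=(\delta/(RTd))^c$ the right side above is at most one with probability $1-\delta/3$.

Let $\Qcal\subset\Theta'_R$ be an $\eta$-net of size at most $(1+2R\sqrt d/\eta)^{3d^2}$, so that $\log(9|\Qcal|/\delta)\le\Lambda$. On the event just described, the point $\nu\in\Qcal$ nearest to the MLE has $p_\nu\ge p_\star/e$.

We show below that, with probability $1-\delta/3$, at most $T/128$ times are untracked. Choose the constant in $\varepsilon$ so that $\varepsilon\ge4\varepsilon_0$. Lemma~\ref{lem:meta}, used with $\delta/3$, and \eqref{eq:solve} then give
\[
\|\Ah-\As\|_F\le(1+\|\As\|)\,\varepsilon/2+\eta .
\]
Since $\sbar\ge1$ and $\lambda_k\le TR^3$, we have $\varepsilon\ge1/(TR^2)\ge2\eta$. This is the claimed bound.

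\subsection{Counting the untracked times}

For the first choice of $\sbar$ every time is tracked. Indeed, induction in \eqref{eq:kf} gives $P_t\preceq\EE\beta_t\beta_t^\top$, and then $\As P_t\As^\top+\Sigma_w\preceq\EE\beta_{t+1}\beta_{t+1}^\top$.

Now let $\|\As\|\le1$ and consider the second choice. By \eqref{eq:kf}, $\tr P_{t+1}\le\tr P_t-\|P_tx_t\|^2/s_t+\tr\Sigma_w$. Summing over $t$,
\begin{equation}
\label{eq:tele}
\sum_{t<T}\|P_tx_t\|^2/s_t\le\tr\Sigma_0+T\tr\Sigma_w .
\end{equation}
At an untracked time $1+\tr P_t+\tr\Sigma_w>\sbar$, so $\tr P_t\ge\sbar/2\ge1$. By \eqref{eq:Nx} and Markov's inequality, with conditional probability at least $\kappa/4$,
\[
\|P_tx_t\|^2\ge\frac{\kappa^2(\tr P_t)^2}{2d}\qquad\text{and}\qquad s_t\le\frac{8\tr P_t}\kappa .
\]
In that case $\|P_tx_t\|^2/s_t\ge\kappa^3\sbar/(32d)$. Let $Y_t$ be the indicator of this last inequality. If the constant in $\sbar$ is large enough, \eqref{eq:tele} gives $\sum_tY_t\le\kappa T/2048$. By \eqref{eq:mart}, with probability $1-\delta/3$ the number of untracked times is at most
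\[
\frac4\kappa\sum_t\EE[Y_t\mid\Fcal_t]\le\frac T{256}+\frac8\kappa\log\frac3\delta\le\frac T{128}.
\]
This completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:modes} and~\ref{cor:stable}}

\paragraph{Corollary~\ref{cor:modes}.} The case $|\lambda|<1$ follows from \eqref{eq:a}. For the other cases, note that $G_T\succeq g\,vv^*$ implies $\|Mv\|\le\|MG_T^{1/2}\|_F/\sqrt g$ for every matrix $M$. Note also that
\[
\EE\beta_t\beta_t^\top\succeq C^{-1}\sum_{j\le t}\As^j(\As^j)^\top .
\]
If $|\lambda|>1$, the term $j=t=T-1$ shows that $g=|\lambda|^{2T}/C$ is admissible. Take $M=\Dh\Pi_u$ and use \eqref{eq:c}.

If $|\lambda|=1$, write $v=(\As-\lambda I)^{r-1}u$ with $\|u\|\le C$. For $\xi\in\mathbb C^d$, the function $f(j)=\lambda^{-j}\xi^*\As^ju$ is a polynomial of degree at most $r-1$. Its finite difference of order $r-1$ with step $m$ has modulus $m^{r-1}|\xi^*v|$. For $t\ge r$ take $m=\lfloor t/r\rfloor$, and split $[0,rm)$ into $m$ arithmetic progressions of step $m$. The Cauchy--Schwarz inequality on each progression gives $\sum_{j\le t}|f(j)|^2\ge m^{2r-1}|\xi^*v|^2/C$. Summing over $t<T$ shows that $g=T^{2r}/C$ is admissible. Take $M=\Dh\Pi_s$ and use \eqref{eq:b}. \qed

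\paragraph{Corollary~\ref{cor:stable}.} The matrix $\Sigma_\infty-\Gamma_k=\As^k\Sigma_\infty(\As^k)^\top$ has norm at most $\tau^2e^{-(1-\gamma^2)k}\|\Sigma_\infty\|$. The second term in the condition on $T$ makes this at most $\lambda_\infty/2$, so $\lambda_k\ge\lambda_\infty/2$. Apply Theorem~\ref{thm:explicit} with $\sbar=\sigma^2+\tr\Sigma_\infty\ge\lambda_k$. Then $\varepsilon\le c(\sbar/\lambda_\infty)\sqrt{\Lambda/T}$, and the first term in the condition on $T$ ensures $\varepsilon\le1$. \qed

\end{document}
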